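\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Exam}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Ex}{\operatorname{Ex}}

\begin{document}
\title{The Price of File Grouping in Uncoded Placement Optimization for XOR Coded Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Cui, Liu and Caire posed the problem of minimizing the average load of a shared link over all uncoded placements. In their model, $K$ users with caches of size $M$ independently request one of $N$ files according to a known popularity, and the server uses the zero-padded XOR delivery of Maddah-Ali and Niesen. Later work concluded that an optimal placement needs at most three groups of identically treated files. That conclusion fails for the unrestricted problem, and we determine the correct order of the number of groups. For this delivery, $\Theta(\epsilon^{-1/2})$ groups are sufficient, and in the worst case necessary, to come within a factor $1+\epsilon$ of the best uncoded placement. First, we give an exact linear program of size $O(K^2N^2)$, with no monotonicity assumption. Then, we use its dual variables to construct a $(1+\epsilon)$-optimal placement with $O(\epsilon^{-1/2})$ groups, where the constant is independent of $K$, $N$, $M$ and the popularity. Finally, for one sufficiently large fixed $K$ and every $L$, we construct an instance on which every placement with $L$ groups loses a factor $1+\Omega(L^{-2})$.
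\end{abstract}

\section{Introduction}
Coded caching uses the contents of user caches as side information, so that one transmission can serve several different requests~\cite{MAN,MANdec}. Under uniform popularity, a best uncoded placement treats all files alike~\cite{YMA}. Under non-uniform popularity, the designer must decide how finely to distinguish the files.

The usual approach is to form a few groups and to place all files of a group in the same way. Niesen and Maddah-Ali introduce grouping in~\cite{NM}. Ji {\em et al.}~\cite{Ji} obtain order-optimality results for Zipf popularity with two groups. Zhang {\em et al.}~\cite{Zhang} obtain a constant-factor guarantee for arbitrary popularity. These results compare with information-theoretic bounds, and their factors do not approach one.

A second line of work fixes the XOR delivery of~\cite{MANdec} and optimizes the subfile sizes. In~\cite{Jin}, Jin {\em et al.} formulate this convex problem and show that it can be symmetrized over the users. Their Theorem~2 states that an optimal placement is {\em popularity-first}: every cached subfile of a more popular file is at least as large as the corresponding subfile of a less popular file. This leads to a linear program with $(K+1)N$ variables. Daniel and Yu~\cite{DY} impose the same condition to obtain a program of polynomial size. Deng and Dong~\cite{DD} show that the popularity-first program has an optimal solution with at most three groups, and rely on~\cite{Jin} to transfer this to the unrestricted problem. Saberali {\em et al.}~\cite{SLB} state a three-group characterization of the unrestricted problem, based on submodularity. Popularity-first placement for the delivery of~\cite{YMA} is studied in~\cite{Jin2,DD2}.

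However, the popularity-first condition can exclude every optimal solution, as Example~\ref{ex} below shows. The works above therefore leave open how close a given number of groups can come to the optimum of~\cite{Jin}. We answer this question up to constant factors in the relative excess load. Our results are as follows.
\begin{itemize}
\item We give a linear program of size $O(K^2N^2)$ that is exactly equivalent to the problem of~\cite{Jin}. When all popularities are positive and $M<N$, we also prove a single-crossing property that replaces the popularity-first property.
\item For all system parameters and $0<\epsilon\le1$, we show that $O(\epsilon^{-1/2})$ groups, each consecutive in the popularity order, achieve at most $1+\epsilon$ times the optimal load of that problem. The implied constant is absolute.
\item We prove a matching worst-case lower bound of $\Omega(\epsilon^{-1/2})$ groups. It holds for one sufficiently large fixed number of users, and also for the zero-padded version of the delivery of~\cite{YMA}.
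\end{itemize}
Throughout, the benchmark is the best uncoded placement for the stated delivery. We make no claim about coded placement or arbitrary delivery, and we do not optimize the constants.

\section{Problem Setting}
A server holds $N$ files of equal size and is connected to $K$ users by an error-free shared link. Write $\mathcal N=\{1,\dots,N\}$ and $\mathcal K=\{1,\dots,K\}$. Each user can store the equivalent of $M\in[0,N]$ files. After the caches are filled, user $k$ requests file $D_k$. The requests are independent with common distribution $\mathbf p$, where $p_1\ge\dots\ge p_N$. The load is the length of the server's transmission divided by the file size. As in~\cite{Jin}, normalized subfile sizes are treated as real numbers. For a set $A$ we write $p(A)=\sum_{n\in A}p_n$, and likewise for other vectors.

\section{Centralized Coded Caching Scheme}
In this section, we recall the class of schemes of~\cite{Jin} and define file groups. We then explain why the existing structural results cannot be our starting point.

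\subsection{Placement, Delivery and File Groups}
For $\mathcal S\subseteq\mathcal K$, let $W_{n,\mathcal S}$ be the part of file $n$ stored by exactly the users in $\mathcal S$. Its normalized size is $x_{n,\mathcal S}$ and its {\em type} is $|\mathcal S|$. A placement $\bx$ is feasible if
\begin{equation}\label{feasx}
x_{n,\mathcal S}\ge0,\qquad \sum_{\mathcal S}x_{n,\mathcal S}=1\ \ (n\in\mathcal N),\qquad
\sum_n\sum_{\mathcal S\ni k}x_{n,\mathcal S}\le M\ \ (k\in\mathcal K).
\end{equation}
For each nonempty $\mathcal S$, the server sends the zero-padded sum $\oplus_{k\in\mathcal S}W_{D_k,\mathcal S\setminus\{k\}}$. The average load is
\[
R(\bx)=\E\sum_{\mathcal S\ne\emptyset}\max_{k\in\mathcal S}x_{D_k,\mathcal S\setminus\{k\}}.
\]
The {\em leader-based} variant~\cite{YMA,Jin2} selects one user for each distinct requested file and omits the sets $\mathcal S$ that contain no selected user. It appears only in Theorem~\ref{thm:lower}.

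Two files belong to the same {\em group} if their vectors $(x_{n,\mathcal S})_{\mathcal S}$ are equal. The delivery still codes across groups.

A placement is {\em symmetric} if $x_{n,\mathcal S}=a_{n,|\mathcal S|}/\binom K{|\mathcal S|}$ for an array $\ba$. In that case the constraints and the load become
\begin{gather}
a_{n,s}\ge0,\qquad\sum_{s=0}^Ka_{n,s}=1\ \ (n\in\mathcal N),\qquad\sum_{n,s}\frac sKa_{n,s}\le M,\label{feasa}\\
R(\ba)=\sum_{s=0}^{K-1}\frac{K-s}{s+1}\,\E\max_{k\le s+1}a_{D_k,s}.\label{loada}
\end{gather}

\subsection{Relations with Existing Schemes}
The popularity-first condition requires $a_{n,s}\ge a_{n+1,s}$ for all $n<N$ and $s\ge1$.

\begin{Exam}\label{ex}
Let $K=2$, $N=5$, $M=3$ and $\mathbf p=(\frac12,\frac18,\frac18,\frac18,\frac18)$. Store file $1$ at both users, and split each other file equally between them. The load is $\frac12(1-\frac14)=\frac38$.

For a popularity-first placement, Chebyshev's sum inequality gives $\sum_np_na_{n,1}\ge\frac15\sum_na_{n,1}$. Hence
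\[
R(\ba)\ge2\sum_np_na_{n,0}+\frac12\sum_np_na_{n,1}
\ge\frac15\sum_n\Big(a_{n,0}+\frac{a_{n,1}}2\Big)\ge\frac{N-M}5=\frac25>\frac38 .
\]
\end{Exam}

Thus Theorem~2 of~\cite{Jin} does not hold as stated. The exchange step in its proof can make the uncached part of a file negative. The placements proposed as optimal in~\cite{SLB,DD} are popularity-first, so they are also suboptimal in this example. We do not use these structural statements below.

\section{Average Load Minimization}
In this section, we first formulate the optimization with a prescribed number of groups. We then study the unrestricted problem and show how to compress its solution into few groups.

\subsection{Problem Formulation}
\begin{Prob}[Placement Optimization with $L$ Groups]\label{P1}
\[
R_L^*=\min\{R(\bx):\ \bx\text{ satisfies \eqref{feasx} and has at most $L$ groups}\}.
\]
\end{Prob}
The problem of~\cite{Jin} is the case $L=N$, and we denote its value by $R^*$. Define the nondecreasing concave functions
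\[
g_s(y)=(K-s)\int_0^y(1-\zeta)^s\,d\zeta=\frac{K-s}{s+1}\big(1-(1-y)^{s+1}\big),\qquad 0\le s\le K,\ \ 0\le y\le1.
\]
Integrating the tail probability of each maximum in \eqref{loada} gives
\begin{equation}\label{level}
R(\ba)=\sum_{s=0}^K\int_0^1g_s\big(p(\{n:a_{n,s}>\zeta\})\big)\,d\zeta .
\end{equation}
This is the Lov\'asz-extension form of the load used in~\cite{SLB}. For each type, list the distinct nonempty level sets in \eqref{level}. We call these the {\em layers} of $\ba$. Layer $j$ has a file set $A_j$, a type $s_j$ and a weight $w_j>0$, which is the length of its range of $\zeta$. Thus
\[
a_{n,s}=\sum_{j:\,s_j=s,\ n\in A_j}w_j,\qquad R(\ba)=\sum_jw_jg_{s_j}(p(A_j)).
\]

\begin{Lem}[Reduction]\label{lem:red}
(i) If $a'_{n,s}=\sum_{j:s_j=s}w_j\xi_{n,j}$ with $w_j\ge0$ and $\xi_{n,j}\in[0,1]$, then $R(\ba')\le\sum_jw_jg_{s_j}(\sum_np_n\xi_{n,j})$.
(ii) Problem~\ref{P1} has a symmetric optimal solution whose groups are intervals of $\mathcal N$.
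\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The symmetry in part (ii) is due to~\cite{Jin}.

\subsection{Optimization without a Group Constraint}
The maxima in \eqref{loada} can be linearized without knowing the order of the subfile sizes. The idea is to reveal one request at a time, as in the token-passing formulation of Alaei {\em et al.} for auctions~\cite{Alaei}.

\begin{Prob}[Equivalent Linear Program]\label{P2}
\begin{align*}
\min_{\ba,\boldsymbol\varphi,\boldsymbol\psi}\quad&\sum_{s=0}^{K-1}\frac{K-s}{s+1}\sum_np_n\varphi^s_{n,s}\\
\text{s.t.}\quad&\eqref{feasa},\qquad \varphi^0_{n,s}=a_{n,s}\quad(n\in\mathcal N,\ 0\le s<K),\\
&\psi^i_{n,n',s}\ge\varphi^i_{n,s},\qquad\psi^i_{n,n',s}\ge\varphi^i_{n',s},\qquad
\varphi^{i+1}_{n,s}=\sum_{n'}p_{n'}\psi^i_{n,n',s},
\end{align*}
where the last line ranges over $n,n'\in\mathcal N$ and $0\le i<s<K$.
\end{Prob}

\begin{Thm}[Exact Linearization]\label{thm:lp}
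For every fixed array $\ba\ge0$, minimizing the objective of Problem~\ref{P2} over $\boldsymbol\varphi$ and $\boldsymbol\psi$ gives $R(\ba)$. Hence Problem~\ref{P2}, which has $O(K^2N^2)$ variables and constraints, has value $R^*$.
\end{Thm}

The multipliers of the constraints \eqref{feasa} assign a price to each file and to the memory.

\begin{Lem}[Prices]\label{lem:price}
Let $p_N>0$ and $M<N$. There are $\lambda>0$ and $v\in\mathbb R^N$ such that
\begin{equation}\label{dual}
v(A)\le g_s(p(A))+\lambda\frac sK|A|\qquad(A\subseteq\mathcal N,\ 0\le s\le K),
\end{equation}
with equality for every layer of every feasible symmetric placement of load $R^*$.
\end{Lem}
\begin{IEEEproof}[Proofs of Theorem~\ref{thm:lp} and Lemma~\ref{lem:price}]See Appendix B.\end{IEEEproof}

\begin{Thm}[Single Crossing]\label{thm:cross}
Let $p_N>0$ and $M<N$, and let $\ba$ be feasible with load $R^*$. If $p_n>p_{n'}$, there are no types $s'<s$ with $a_{n,s'}>a_{n',s'}$ and $a_{n,s}<a_{n',s}$. In particular, $\sum_{s\ge t}a_{n,s}\ge\sum_{s\ge t}a_{n',s}$ for every $t$.
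\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

So the difference between the vectors of two files of unequal popularity changes sign at most once. The popularity-first condition forces this change to occur immediately after type $0$. In Example~\ref{ex} it is better to let it occur after type $1$.

\subsection{Optimization with Few File Groups}
\begin{Thm}[Achievability]\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $K,N,M,\mathbf p$ and $0<\epsilon\le1$, some feasible symmetric placement with at most $C/\sqrt\epsilon$ groups has load at most $(1+\epsilon)R^*$. The groups can be taken to be intervals of $\mathcal N$.
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The proof forms the groups from a primal and dual solution of Problem~\ref{P2}, and averages the optimal placement within each group. Averaging preserves the memory exactly. The added load is controlled by the product of a group's size, its range of popularities and its range of marginal loads. We balance these products, as in high-resolution quantization~\cite{GN}. The main work is to show that only boundedly many popularity scales matter, up to geometrically decaying tails. This removes all dependence on the system parameters.

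\section{Converse Bound}
In this section, we show that the exponent in Theorem~\ref{thm:upper} cannot be improved.

\begin{Thm}[Converse for Grouped Placements]\label{thm:lower}
There are an integer $K_0$ and a constant $c>0$ with the following property. For $K=K_0$ and every $L\ge1$, there exist $N$, $M$ and $\mathbf p$ such that $R^*>0$ and
\[
R_L^*\ge\Big(1+\frac c{L^2}\Big)R^*.
\]
The same statement holds when both optima are defined with the leader-based delivery.
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

The groups in Theorem~\ref{thm:lower} need not be intervals, and the placement need not be symmetric. In the construction, prices as in \eqref{dual} single out certain layers. The file partition constraints then force $2L$ of these layers to have equal positive weights. With $L$ groups this pattern is violated by a constant total amount, and each unit of violation costs $\Omega(L^{-2})$. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives our main conclusion.

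\begin{Cor}[Number of File Groups]
For $0<\epsilon\le1$, let $L(\epsilon)$ be the least $L$ such that $R_L^*\le(1+\epsilon)R^*$ for all $K,N,M,\mathbf p$. Then
\[
\sqrt{c/\epsilon}\le L(\epsilon)\le C/\sqrt\epsilon .
\]
\end{Cor}

\section{Conclusion}
For the XOR delivery considered in~\cite{Jin}, we showed that the best uncoded placement solves a linear program of polynomial size. We also showed that the worst-case relative loss from using $L$ groups is of order $L^{-2}$ as $L$ grows. The best constants and the smallest admissible $K_0$ remain open. We have not proved Theorem~\ref{thm:upper} for the leader-based delivery or for arbitrary delivery.

\section*{Appendix A: Proof of Lemma~\ref{lem:red}}
(i) A maximum is subadditive and positively homogeneous. By the identity behind \eqref{level},
\[
R(\ba')\le\sum_jw_j\int_0^1g_{s_j}\big(p(\{n:\xi_{n,j}>\zeta\})\big)\,d\zeta .
\]
Jensen's inequality completes the proof.

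(ii) The load is convex and invariant under permutations of the users. Averaging over these permutations preserves feasibility, does not increase the load, and keeps equal file vectors equal. So there is a symmetric optimum $\ba$.

Put $\Theta_n=\sum_{j:n\in A_j}w_jg'_{s_j}(p(A_j))$, which is constant on each group. Choose a permutation $\varpi$ that lists the groups one after another, with $\Theta_{\varpi(n)}$ nondecreasing in $n$. Give file $n$ the vector of file $\varpi(n)$. The memory is unchanged. By (i) and concavity, the load increases by at most $\sum_np_n(\Theta_{\varpi(n)}-\Theta_n)$. This is nonpositive by the rearrangement inequality.

\section*{Appendix B: Proofs of Theorem~\ref{thm:lp} and Lemma~\ref{lem:price}}
Fix $s$ and let $\Phi_i(y)=\E\max\{y,a_{D_1,s},\dots,a_{D_i,s}\}$. Since $\Phi_i$ is nondecreasing, conditioning on one request gives
\[
\Phi_{i+1}(y)=\sum_{n'}p_{n'}\Phi_i(\max\{y,a_{n',s}\})=\sum_{n'}p_{n'}\max\{\Phi_i(y),\Phi_i(a_{n',s})\}.
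\]
By induction, the constraints imply $\varphi^i_{n,s}\ge\Phi_i(a_{n,s})$, and equality can be attained for all indices at once. Finally, $\sum_np_n\Phi_s(a_{n,s})=\E\max_{k\le s+1}a_{D_k,s}$. This proves Theorem~\ref{thm:lp}.

By linear programming duality, there are $v$ and $\lambda\ge0$ such that the function
\[
R(\ba)+\sum_{n,s}\Big(\lambda\frac sK-v_n\Big)a_{n,s}
\]
has minimum $R^*+\lambda M-v(\mathcal N)$ over all arrays $\ba\ge0$, attained at every optimal placement. The function is positively homogeneous, so this minimum is zero. Evaluating it at the indicator of $A\times\{s\}$ gives \eqref{dual}. At an optimal placement it equals the weighted sum of the slacks of \eqref{dual} over the layers, so all these slacks vanish.

If $\lambda=0$, then \eqref{dual} with $s=K$ gives $R^*=v(\mathcal N)\le0$. But zero load forces $a_{n,K}=1$ for all $n$, contrary to $M<N$. Hence $R^*>0$ and $\lambda>0$.

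\section*{Appendix C: Proof of Theorem~\ref{thm:cross}}
For the layers $j$ of $\ba$ and the files $n$, define (with $0^0=1$)
\begin{gather*}
P_j=p(A_j),\quad G_j=g_{s_j}(P_j),\quad q_j=s_j/K,\quad \omega_j=(1-P_j)^{s_j},\quad\theta_j=(1-q_j)\omega_j,\\
u_n=Kp_n,\qquad\sigma_n=\lambda/u_n,\qquad\nu_n=v_n/u_n .
\end{gather*}
Note that $g'_{s_j}(P_j)=K\theta_j$. Compare the equality in \eqref{dual} for $A_j$ with the inequality for the set obtained by removing or adding $n$. Concavity gives
\begin{equation}\label{lines}
\nu_n\ge\theta_j+q_j\sigma_n\quad(n\in A_j),\qquad\qquad\nu_n\le\theta_j+q_j\sigma_n\quad(n\notin A_j).
\end{equation}
Suppose the excluded pair of types exists. Then a layer $i$ of type $s$ contains $n'$ but not $n$, and a layer $j$ of type $s'$ contains $n$ but not $n'$. By \eqref{lines},
\[
(q_i-q_j)\sigma_{n'}\le\theta_j-\theta_i\le(q_i-q_j)\sigma_n,
\]
which contradicts $\sigma_n<\sigma_{n'}$. The last assertion follows because the differences $a_{n,s}-a_{n',s}$ sum to zero.

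\section*{Appendix D: Proof of Theorem~\ref{thm:upper}}
Files of popularity zero can form one additional, uncached group. If the remaining files fit in a cache, the claim is trivial. So assume $p_N>0$ and $M<N$. Take an optimal symmetric $\ba$ and use the notation of Appendix~C. Write
\[
R=R^*,\qquad R_+=\max\{1,R\},\qquad R_-=\min\{1,R\},\qquad\tau_n=\sum_{j:n\in A_j}w_j\theta_j\in[0,1].
\]
All implied constants in this appendix are absolute. From \eqref{lines}, and from \eqref{dual} for singletons of types $0$ and $K$,
\begin{equation}\label{nu}
0\le\nu_n\le\min\{1,\sigma_n\}.
\end{equation}

\subsection*{Step 1: Consequences of Optimality}
We prove five facts.
\begin{enumerate}
\item[(a)] $(u_n-u_{n'})(\tau_n-\tau_{n'})\le0$ for all $n,n'$.
\item[(b)] $v(B)\le2\sqrt{\lambda|B|}$ for every $B\subseteq\mathcal N$, and $v(\mathcal N)\le20R_+$.
\item[(c)] $KP_j\theta_j\le\sqrt{\omega_j}\,G_j$. If $n\in A_j$ and $s_j<K$, then $\omega_j\le\nu_n$. Consequently $\sum_{n:\nu_n\le\rho}u_n\tau_n\le\sqrt\rho\,R$ for $0<\rho\le1$, and in particular $\sum_nu_n\tau_n\le R$.
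\item[(d)] If $\sigma_n>41R_+$, then $\tau_n=1$.
\item[(e)] If $\tau_n\le1/2$, then $\tau_n|\sigma_n-1|\le2R$.
\end{enumerate}

{\em Proof of (a).} Let $Q_n=\sum_{j:n\in A_j}w_jq_j$. The layers containing $n$ but not $n'$ have the same total weight as those containing $n'$ but not $n$. Hence \eqref{lines} gives $u_n\tau_n+\lambda Q_n\le u_n\tau_{n'}+\lambda Q_{n'}$. Add the same inequality with $n$ and $n'$ exchanged.

{\em Proof of (b).} Put $y=\lambda|B|$. In \eqref{dual}, take $s=K$ if $y\le1$ and $s=\lfloor K/\sqrt y\rfloor$ otherwise. Since $g_K=0$ and $g_s\le K/(s+1)$, this gives the first bound. Next,
\[
v(\mathcal N)=\sum_jw_jv(A_j)=R+\lambda\sum_jw_jq_j|A_j|.
\]
For a layer with $1\le s=s_j\le K/2$, comparison with type $s-1$ in \eqref{dual} gives
\[
\frac{\lambda|A_j|}K\le g_{s-1}(P_j)-G_j\le\Big(\frac{(K-s+1)(s+1)}{s(K-s)}-1\Big)G_j=\frac{K+1}{s(K-s)}G_j .
\]
So $\lambda q_j|A_j|\le3G_j$, and these layers contribute at most $3R$. Let $B$ be the union of the layers with $q_j>1/2$. By \eqref{lines}, $\lambda|B|/2\le v(B)\le2\sqrt{\lambda|B|}$. These layers therefore contribute at most $\lambda|B|\le16$. Thus $v(\mathcal N)\le4R+16\le20R_+$.

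{\em Proof of (c).} By convexity of $(1-\zeta)^{s_j}$,
\[
G_j\ge(K-s_j)P_j(1-P_j/2)^{s_j}\ge(K-s_j)P_j\sqrt{\omega_j},
\]
which gives the first claim. For $n\in A_j$, \eqref{lines} and \eqref{nu} give $(1-q_j)\omega_j\le\nu_n-q_j\sigma_n\le(1-q_j)\nu_n$. The sum in (c) is thus at most $\sum_{j:\omega_j\le\rho}w_jKP_j\theta_j\le\sqrt\rho\,R$.

{\em Proof of (d).} If $n\in A_j$ and $s_j\ge1$, then $(1-q_j)\omega_j+q_j\sigma_n\le1$. Therefore
\begin{equation}\label{sig}
\sigma_n-1\le\frac{K-s_j}{s_j}(1-\omega_j)\le2G_j .
\end{equation}
Also $G_j\le v(A_j)\le20R_+$. So a file with $\sigma_n>41R_+$ lies only in layers of type $0$, for which $\theta_j=1$.

{\em Proof of (e).} Suppose $\sigma_n>1$. The layers of positive type containing $n$ have total weight at least $1-\tau_n\ge\tau_n$. Summing \eqref{sig} with these weights proves the claim. Now suppose $\sigma_n\le1$. A layer containing $n$ with $s_j<K$ has $\omega_j\le\nu_n\le\sigma_n$, so $G_j\ge(1-q_j)(1-\omega_j)\ge\theta_j(1-\sigma_n)$. Summing gives $\tau_n(1-\sigma_n)\le R$.

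\subsection*{Step 2: Exceptional Files}
For a nonempty set $B$, let $\bar u$ and $\bar\tau$ be the arithmetic means over $B$. Define
\begin{align*}
\loss(B)&=\sum_{n\in B}u_n(\bar\tau-\tau_n)=\sum_{n\in B}(\bar u-u_n)\tau_n=\sum_{n\in B}(u_n-\bar u)(\bar\tau-\tau_n),\\
V(B)&=|B|\,\big(\max_Bu-\min_Bu\big)\big(\max_B\tau-\min_B\tau\big).
\end{align*}
Then $\loss(B)\le V(B)$. Call $B$ a {\em cell} if $u$ and $\tau$ each vary by a factor of at most two on $B$. Every cell satisfies $V(B)\le\sum_Bu_n\tau_n\le R$.

Put the files with $\sigma_n>41R_+$ into one group. Its loss is zero by (d). For $0<\rho\le1/4$, assign each remaining file to the first of the following sets whose condition it meets:
\begin{align*}
X_1(\rho)&:\ \nu_n\le\rho, & X_2(\rho)&:\ \tau_n\le\rho^2R_-,\\
X_3(\rho)&:\ \sigma_n\le\rho^3R, & X_4(\rho)&:\ R/\rho\le\tau_n\le1/2 .
\end{align*}
Call the file {\em $\rho$-regular} if it meets none. A regular file stays regular when $\rho$ decreases.

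By (b), $u(X_2)\le20R_+/\rho$, so $u(X_2)\max_{X_2}\tau\le20\rho R$. Again by (b),
\[
\rho\,u(X_3)\le v(X_3)\le2\sqrt{\lambda|X_3|}\le2\sqrt{\rho^3R\,u(X_3)},
\]
so $u(X_3)\le4\rho R$. On $X_4$, (e) gives $|\sigma_n-1|\le2\rho$, so $u$ varies there by a factor of at most $1+8\rho$. Together with (c), these estimates give
\begin{gather}
\loss(X_i(\rho))\le20\rho R\qquad(i=2,3,4),\label{exloss}\\
V(B)\le20\sqrt\rho\,R\qquad\text{for every cell $B$ contained in one of $X_1(\rho),\dots,X_4(\rho)$.}\label{excell}
\end{gather}

A $\rho$-regular file has $\rho^3R_+<\sigma_n\le41R_+$, where we used $\sigma_n\ge\nu_n>\rho$. It also has $\tau_n\in(\rho^2R_-,R_-/\rho]\cup(1/2,1]$. Dyadic subdivision of these ranges splits the $\rho$-regular files into $O(\log^2(1/\rho))$ cells.

\subsection*{Step 3: Forming the Groups}
Fix an integer $\ell\ge2$. Let $\rho_d=4^{-d}$ for $1\le d\le\bar d=\lceil2\log_2\ell\rceil$. Consider the files that first become regular at $\rho_d$. If $d\ge2$, they lie in the four sets $X_i(\rho_{d-1})$. By Step~2, for every $d$ they can be split into $O(d^2)$ cells, each with $V=O(2^{-d}R)$.

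By (a), each such cell $B$ can be ordered so that $u$ is nonincreasing and $\tau$ is nondecreasing. Cut it greedily into maximal intervals with $V\le R/\ell^3$, and make these intervals groups. The union of two adjacent intervals has $V>R/\ell^3$. For disjoint intervals $I_i$ of $B$, H\"older's inequality gives $\sum_iV(I_i)^{1/3}\le V(B)^{1/3}$. Applying this to disjoint adjacent pairs shows that $B$ yields at most $1+2\ell(V(B)/R)^{1/3}$ groups. The total number of these groups is
\[
\sum_{d\le\bar d}O(d^2)\big(1+\ell\,2^{-d/3}\big)=O(\ell),
\]
and their total loss is $O(R/\ell^2)$.

Finally, put $\rho=\rho_{\bar d}\le\ell^{-4}$ and make each nonempty $X_i=X_i(\rho)$ a group. By \eqref{exloss}, the sum of $\loss(B)$ over all groups $B\ne X_1$ is $O(R/\ell^2)$.

\subsection*{Step 4: Averaging}
Let $\bar\ba$ be obtained by averaging the file vectors within each group. It is feasible. For a group $B$, put $\Delta_{j,B}=p(B)|A_j\cap B|/|B|-p(A_j\cap B)$. By Lemma~\ref{lem:red}(i) and the definition of $\tau$,
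\[
R(\bar\ba)\le\sum_jw_jg_{s_j}\Big(P_j+\sum_B\Delta_{j,B}\Big),\qquad\sum_jw_jK\theta_j\Delta_{j,B}=\loss(B).
\]
Let $\Delta_j=\sum_{B\ne X_1}\Delta_{j,B}\ge-P_j$. We claim that
\[
g_{s_j}\Big(P_j+\sum_B\Delta_{j,B}\Big)\le(1+3\sqrt\rho)G_j+K\theta_j\Delta_j .
\]
If $A_j$ misses $X_1$, this follows from concavity. If $s_j=K$, both sides vanish. Otherwise $\omega_j\le\rho$ by (c). The left side is then at most $g_{s_j}(1)\le G_j/(1-\rho)\le(1+2\rho)G_j$, while $K\theta_j\Delta_j\ge-\sqrt\rho\,G_j$ by (c). This proves the claim. Therefore
\[
R(\bar\ba)\le(1+3\ell^{-2})R+\sum_{B\ne X_1}\loss(B)=\big(1+O(\ell^{-2})\big)R .
\]
Take $\ell=\lceil C'/\sqrt\epsilon\rceil$ with a large absolute constant $C'$, and apply Lemma~\ref{lem:red}(ii) to obtain intervals.

\section*{Appendix E: Proof of Theorem~\ref{thm:lower}}
In this appendix we index types by $r=K-s$ and write $f_r=g_{K-r}$. Thus $f_r'(y)=r(1-y)^{K-r}$ and $-K^2\le f_r''\le0$. We set $k=2L$.

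\subsection*{Step 1: Reduction to Classes of Files}
A {\em class system} is a finite set $\mathcal E$. Each class $e\in\mathcal E$ has a mass $m_e>0$, a size $b_e>0$ and a real offset $\pi_e$, and $m(\mathcal E)<1$. The mass will be the total popularity of the class, and the size will be proportional to its number of files. Define the {\em score} of a class and the {\em slack} of a set $A\subseteq\mathcal E$ by
\[
z_e(r)=\frac{rb_e-\pi_e}{m_e},\qquad\delta_r(A)=f_r(m(A))-\sum_{e\in A}m_ez_e(r).
\]
A {\em class placement} gives each class a probability vector $(a_{e,r})_{r=0}^K$. Its {\em excess} is
\[
\Ex(\ba)=\sum_r\int_0^1\delta_r(\{e:a_{e,r}>\zeta\})\,d\zeta=R(\ba)-\sum_{e,r}rb_ea_{e,r}+\pi(\mathcal E),
\]
where $R(\ba)$ is given by \eqref{level} with masses in place of popularities. Steps 2--5 prove the following.

\begin{Lem}\label{lem:class}
There are $K$ and $c_1>0$ such that, for every $L$, some class system has a class placement $\ba^*$ with $\Ex(\ba^*)=0$ and $R(\ba^*)>0$, while every class placement with at most $L$ distinct vectors has excess at least $c_1/L^2$.
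\end{Lem}

We first deduce the theorem. For a large number $T$, turn class $e$ into $N_e=\lceil Tb_e\rceil$ files of popularity $m_e/N_e$. One extra file receives the remaining probability. Extend $\ba^*$ by storing the extra file at all users, and let $M$ be the memory used. Then $M<N$, so $0<R^*\le R(\ba^*)\le K$.

Let $R^-\le R$ be the load computed with the subfile sizes of the extra file set to zero. Consider a feasible placement with at most $L$ groups. Symmetrizing does not increase $R^-$, so let it be a symmetric placement $\ba$. Put $U(\ba)=\sum_{n,r}ra_{n,r}$, with the extra file omitted, and $J=R^--U/T$. The memory constraint gives $U(\ba)\ge U(\ba^*)-K$.

Choose a uniformly random file from each class and give its vector to the whole class. This preserves the expectation of $U$ and of the mass of each level set. By Jensen's inequality, some outcome $\ba'$ has $J(\ba')\le J(\ba)$. This $\ba'$ is a class placement with at most $L$ distinct vectors. On class placements, $J$ differs from $\Ex-\pi(\mathcal E)$ by at most $K|\mathcal E|/T$. Hence
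\begin{equation}\label{transfer}
R^-(\ba)-R(\ba^*)\ge\frac{c_1}{L^2}-\frac{K(2|\mathcal E|+1)}T .
\end{equation}
For large $T$ this proves the first statement, with $K_0=K$ and $c=c_1/(2K)$.

Now consider the leader-based delivery. As $T\to\infty$, the probability that two users request the same non-extra file tends to zero. Outside this event, every user requesting a non-extra file is selected, so every message that contributes to $R^-$ is sent. The load for any request vector is at most $K$. Thus the leader-based load is at least $R^--o(1)$, uniformly over all placements. Its optimum is positive and at most $R(\ba^*)$, so \eqref{transfer} gives the second statement.

\subsection*{Step 2: A System of Five Classes}
Let $K$ be large. For $1\le r\le4$, put $\chi_r=0.9-0.6/r$, so that $(\chi_1,\dots,\chi_4)=(0.3,0.6,0.7,0.75)$. Define $\mu_r$ by $(1-\mu_r)^{K-r}=\chi_r$. Then $f_r'(\mu_r)=0.9r-0.6$. As $K\to\infty$ we have $K\mu_r\to-\ln\chi_r$, so $\mu_4<\mu_3<\mu_2<\mu_1<0.01$ for large $K$. Define
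\[
\gamma=\frac1{2K^2},\qquad H_r(y)=\frac{f_r(y)+\gamma}r,\qquad H=\min_{1\le r\le K-1}H_r .
\]
The function $H$ is positive, increasing and strictly concave. For fixed $y$, $H_r(y)$ is convex in $r$, and
\[
H_{r+1}(y)-H_r(y)=\int_0^y\zeta(1-\zeta)^{K-r-1}d\zeta-\frac\gamma{r(r+1)} .
\]
For fixed $r$ and $y=\mu_i$, this difference multiplied by $K^2$ tends to $\phi_i-\frac1{2r(r+1)}$, where $\phi_i=1-\chi_i+\chi_i\ln\chi_i$. We have $(\phi_1,\dots,\phi_4)\approx(0.3388,0.0935,0.0503,0.0342)$, and so
\[
\phi_1>\tfrac14>\phi_2>\tfrac1{12}>\phi_3>\tfrac1{24}>\phi_4>\tfrac1{40}.
\]
Therefore, for large $K$, the minimum defining $H(\mu_i)$ is attained only at $r=i$.

Introduce classes $e_1,\dots,e_4$ and put $B_r=\{e_r,\dots,e_4\}$. Define their parameters by
\[
m(B_r)=\mu_r,\qquad b(B_r)=H(\mu_r),\qquad\pi_{e_4}=\gamma,\qquad\pi_{e_1}=\pi_{e_2}=\pi_{e_3}=0 .
\]
Since $H(\mu_4)/\mu_4\to0.25/\ln(4/3)<0.87$, concavity gives $b_e<0.87m_e$ for all four classes. Add a class $e_0$ with
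\[
m_{e_0}=0.12,\qquad b_{e_0}=g_0(0.12)-g_1(0.12),\qquad\pi_{e_0}=K(b_{e_0}-m_{e_0})>0 .
\]

We claim that, for large $K$, the slack $\delta_r(A)$ is zero in the following cases and positive in all others:
\begin{equation}\label{zeros}
\begin{gathered}
A=\emptyset;\qquad A=B_r\text{ with }1\le r\le4;\\
A=\{e_0\}\text{ with }r\in\{K-1,K\};\qquad A\subseteq\{e_1,e_2,e_3\}\text{ with }r=0 .
\end{gathered}
\end{equation}
The zeros follow by substitution. For $r=0$ and $r=K$ the slack is additive over classes, and positivity in the other cases is immediate. Let $1\le r\le K-1$.

If $e_4\in A\subseteq B_1$, then $\delta_r(A)=r(H_r(m(A))-b(A))$. The sizes of $e_3,e_2,e_1$ are increments of $H$ over consecutive intervals starting at $\mu_4$. Moving such an interval to the left strictly increases the increment. So $b(A)\le H(m(A))$, with equality only for the sets $B_i$. Uniqueness of the minimizer at $\mu_i$ settles this case.

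If $\emptyset\ne A\subseteq\{e_1,e_2,e_3\}$ has mass $y$, the same argument gives
\[
b(A)\le H_4(\mu_4+y)-H_4(\mu_4)\le0.75\int_0^y(1-\zeta)^{K-4}d\zeta\le\frac{0.75}{0.99^3}f_1(y)<\frac{f_r(y)}r .
\]
Here we used $1-\mu_4-\zeta\le(1-\mu_4)(1-\zeta)$.

Finally, let $A=\{e_0\}\cup A'$ with $A'\subseteq B_1$. For $r=K-1$, the slack is at least $(K-1)m(A')(0.88-\mu_1-0.87)$, which is positive if $A'\ne\emptyset$. For $r\le K-2$, use the identity
\[
(g_{s-1}-2g_s+g_{s+1})(y)=\int_0^y(1-\zeta)^{s-1}\big(2\zeta+(K-s-1)\zeta^2\big)d\zeta\qquad(1\le s\le K-1).
\]
It shows that $\delta_r(\{e_0\})$ is convex in $r$, and hence that $\delta_r(\{e_0\})\ge\delta_{K-2}(\{e_0\})\ge(K-2)0.12^3/3$. Adding $A'$ lowers the slack by at most $K\mu_1$, which stays bounded as $K$ grows. This proves the claim.

Fix such a $K\ge100$. From now on, implied constants depend only on $K$, and in particular not on $k$.

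\subsection*{Step 3: Adding Small Classes}
Let $\eta>0$ be sufficiently small in terms of $K$, and put $h=\eta/k$.

{\em Probes.} For $\alpha,\beta\in\{0,1\}$ and $0\le i\le k-\alpha\beta$, introduce a class $e=(\alpha,\beta,i)$, called a probe. Let $y_e(r)$ be the affine function of $r$ with
\[
y_e(2)=12k\alpha+i,\qquad y_e(3)=4k\beta+k-i-\alpha\beta .
\]
Give the probe mass $\eta h$ and score $z_e(r)=0.9r-0.6+hy_e(r)$. This determines $b_e/m_e=0.9+O(\eta)$ and $\pi_e/m_e=0.6+O(\eta)$. The total mass of the probes is $O(\eta^2)$. For $1\le r\le4$, the values $y_e(r)$ are integers, and each integer is taken by at most four probes. The values at $r=1$ and $r=4$ lie in the following intervals:
\[
\begin{array}{c|cccc}
(\alpha,\beta)&(0,1)&(0,0)&(1,1)&(1,0)\\\hline
y_e(1)&[-5k,-2k]&[-k,2k]&[19k,22k]&[23k,26k]\\
y_e(4)&[7k,10k]&[-k,2k]&[-5k,-2k]&[-13k,-10k]
\end{array}
\]

{\em Thresholds.} Define
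\begin{align*}
\mathcal T_1&=\{-2k+\tfrac12,\ 22k+\tfrac12\},&\mathcal T_2&=\{12k\alpha+i-\tfrac12:\alpha\in\{0,1\},\ 1\le i\le k\},\\
\mathcal T_4&=\{-2k+\tfrac12\},&\mathcal T_3&=\{4k\beta+i-\tfrac12:\beta\in\{0,1\},\ 1\le i\le k\}.
\end{align*}
For $t\in\mathcal T_r$, define $\mu_{r,t}$ by $f_r'(\mu_{r,t})=0.9r-0.6+ht$. Since $f_r''(\mu_r)<0$ and $ht=O(\eta)$, we have $\mu_{r,t}=\mu_r+O(\eta)$. For $t<t'$ we also have $\mu_{r,t}-\mu_{r,t'}\ge h(t'-t)/K^2$.

{\em Chain classes.} List the pairs $(r,t)$ by decreasing $r$ and, for equal $r$, by decreasing $t$. Replace $e_1,\dots,e_4$ by one {\em chain class} for each pair. Let $F_{r,t}$ consist of the chain classes up to and including that of $(r,t)$, together with the probes that have $y_e(r)>t$. The first chain class has offset $\gamma$, and the others have offset zero. Their masses and sizes are determined, in order, by
\[
m(F_{r,t})=\mu_{r,t},\qquad\delta_r(F_{r,t})=0 .
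\]

We check that these parameters are positive. The chain classes in $F_{r,t}$ have total mass $\mu_r+O(\eta)$ and total size $H(\mu_r)+O(\eta)$. So the first chain class for each $r$ has parameters within $O(\eta)$ of those of $e_r$, and we give it that name. Call the other chain classes for this $r$ the {\em $r$-fillers}.

For consecutive thresholds $t<t'$, the block $F_{r,t}\setminus F_{r,t'}$ consists of one filler and at most $4(t'-t)$ probes. If $\eta\le1/(8K^2)$, the filler carries at least half the mass of the block. Thus
\begin{equation}\label{filler}
m_{\rm filler}\ge h(t'-t)/(2K^2).
\end{equation}
Both sets have zero slack. So the mass-weighted mean of $z_e(r)$ over the block is a chord slope of $f_r$, equal to $r\chi_r+O(\eta)$. Every probe also has $z_e(r)=r\chi_r+O(\eta)$. Hence each $r$-filler has $b_e/m_e=\chi_r+O(\eta)$. The total mass of the fillers is $O(\eta)$.

Finally, let $F_*$ consist of $e_0$ and all probes. Change $b_{e_0}$ and $\pi_{e_0}$ by $O(\eta)$ so that $\delta_K(\{e_0\})=\delta_{K-1}(F_*)=0$. This completes the system. Its total mass is below $1/2$.

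{\em The placement $\ba^*$.} Suppose the sets $F_{r,t}$ carry weights $w_{r,t}\ge0$. Write $w',w''$ for the weights of the smaller and larger threshold in $\mathcal T_1$, and $w'''$ for the weight of the threshold in $\mathcal T_4$. Put
\[
X_\alpha(i)=\sum_{t<12k\alpha+i}w_{2,t},\qquad Y_\beta(i)=\sum_{t<4k\beta+i}w_{3,t}.
\]
By the table, the sets $F_{r,t}$ containing probe $(\alpha,\beta,i)$ have total weight
\begin{gather}
X_\alpha(i)+Y_\beta(k-i-\alpha\beta)+c_{\alpha,\beta},\label{cover}\\
c_{0,1}=w''',\qquad c_{0,0}=w'+w''',\qquad c_{1,1}=w',\qquad c_{1,0}=w'+w''.\nonumber
\end{gather}
In units of $1/(8k-2)$, choose all $w_{2,t}=w_{3,t}=1$, and $w'=k$, $w''=k-1$, $w'''=2k-1$. These weights sum to one, and \eqref{cover} equals $1/2$ for every probe.

Define $\ba^*$ by using each $F_{r,t}$ at index $r$ with its weight, $F_*$ at index $K-1$ with weight $1/2$, and $\{e_0\}$ at index $K$ with weight $1/2$. Put the remainder of each chain class at index $0$. The class $e_4$ has no remainder. All level sets of $\ba^*$ have zero slack, so $\Ex(\ba^*)=0$. Also $R(\ba^*)>0$, since half of $e_0$ is uncached.

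\subsection*{Step 4: A Lower Bound on the Slack}
Call the probes and $e_4$ {\em marked}. At index $r$, call the following sets {\em designated}: the empty set, the sets $F_{r,t}$ if $1\le r\le4$, and $F_*$ if $r=K-1$. Let $d_r(A)$ be the least number of marked classes on which $A$ differs from a designated set. We show that
\begin{equation}\label{stab}
\delta_r(A)\ge\frac{\eta h^2}{16}\,d_r(A)\qquad\text{for all $A$ and $r$.}
\end{equation}

Let $A^\circ=A\cap\{e_0,\dots,e_4\}$. Probes and fillers have bounded scores and total mass $O(\eta)$. So $\delta_r(A)$ is within $O(\eta)$ of the slack of $A^\circ$ in the system of Step~2. That system has finitely many positive slacks, and the right side of \eqref{stab} is $O(\eta^3)$. It therefore suffices to treat the cases in which $(A^\circ,r)$ appears in \eqref{zeros}. If $r=0$, each probe in $A$ contributes at least $\eta h/2$ and each other class of $A$ contributes zero, so \eqref{stab} holds.

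Let $r\ge1$. Suppose $\delta_r(F)=0$, and $A'$ is obtained from $F$ by adding or removing the classes of a set $S$. Taylor's formula gives
\begin{equation}\label{taylor}
\delta_r(A')\ge\sum_{e\in S}\pm m_e\big(f_r'(m(F))-z_e(r)\big)-\frac{K^2}2m(S)^2,
\end{equation}
with the plus sign for added classes. Call $\pm(f_r'(m(F))-z_e(r))$ the {\em margin} of $e$.

If $A^\circ=\emptyset$, take $F=\emptyset$, where the slope is $r$. If $A^\circ=\{e_0\}$ and $r=K$, take $F=\{e_0\}$, where the slope is $K$. If $A^\circ=\{e_0\}$ and $r=K-1$, take $F=F_*$, where the slope is $0.88(K-1)+O(\eta)$. In all three cases, every probe and filler has margin at least $0.05$. Since $m(S)=O(\eta)$, \eqref{taylor} gives $\delta_r(A)\ge0.04\,m(S)\ge0.04\,\eta h\,d_r(A)$, which implies \eqref{stab}.

There remains the case $A^\circ=B_r$ with $1\le r\le4$. Write the sets $F_{r,t}$ as $F^1\subset\dots\subset F^\ell$, and let $S_j=F^{j+1}\setminus F^j$. Let $\kappa>0$ be a lower bound for $-f_1'',\dots,-f_4''$ on $[0,1/2]$. For any sets $U,V$ of classes,
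\[
\delta_r(U)+\delta_r(V)\ge\delta_r(U\cap V)+\delta_r(U\cup V)+\kappa\,m(U\setminus V)\,m(V\setminus U).
\]
Apply this to the pair $(A,F^\ell)$ and to each pair $(A\cap F^{j+1},F^j)$. Summing gives
\begin{equation}\label{chain}
\begin{split}
\delta_r(A)\ge{}&\delta_r(A\cap F^1)+\sum_{j<\ell}\delta_r\big(F^j\cup(A\cap S_j)\big)+\delta_r(F^\ell\cup A)\\
&+\kappa\sum_{j<\ell}m(F^j\setminus A)\,m(A\cap S_j).
\end{split}
\end{equation}

Call block $S_j$ {\em chosen} if its filler lies in $A$. We apply \eqref{taylor} to each set on the right of the first line of \eqref{chain}. Compare the first with $F^1$ and the last with $F^\ell$. Compare the $j$th middle set with $F^{j+1}$ if $S_j$ is chosen, and with $F^j$ otherwise. Each comparison, say with $F_{r,t}$, changes only probes and $r'$-fillers with $r'\ne r$.

Such a filler has margin $r|\chi_{r'}-\chi_r|-O(\eta)\ge0.04$. A probe has margin $h|y_e(r)-t|$. The changed probes lie on one side of the half-integer $t$, with at most four at each integer. If there are $n$ of them, their distances to $t$ sum to at least $n^2/8$. Let $m'=O(\eta)$ be the mass of the changed fillers. The slack in question is then at least
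\[
\frac{\eta h^2n^2}8-K^2(\eta hn)^2+0.04\,m'-K^2m'^2\ge\frac{\eta h^2n}{16}.
\]

Let $j_0$ be the index of the first block that is not chosen, with $j_0=\ell$ if there is none. A probe on which $A$ and $F^{j_0}$ differ has either just been counted, or lies in a chosen block $S_j$ with $j>j_0$. Suppose such a block has $n_j$ probes. By \eqref{filler}, $m(F^j\setminus A)\ge h/(2K^2)$ and $m(A\cap S_j)\ge hn_j/(8K^2)$. Its term in the second line of \eqref{chain} is therefore at least $\eta h^2n_j/16$, provided $\eta\le\kappa/K^4$. This proves \eqref{stab}. We now fix $\eta$, independently of $k$.

\subsection*{Step 5: Few Groups Force Positive Excess}
Let $\ba$ be a class placement with at most $L=k/2$ distinct vectors. Replace each of its level sets by a nearest designated set. This gives weights $w_{r,t}\ge0$ for the sets $F_{r,t}$, a weight $w_*\ge0$ for $F_*$, and a corresponding array $\hat\ba$. For marked $e$, put $\Gamma_e=\sum_r|a_{e,r}-\hat a_{e,r}|$, and let $\Gamma$ be the sum of these numbers. By \eqref{stab},
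\begin{equation}\label{exg}
\Ex(\ba)\ge\eta h^2\Gamma/16 .
\end{equation}
Each vector of $\ba$ sums to one. Applying this to $e_4$ and to the probes gives
\begin{gather}
\sum_{r,t}w_{r,t}\ge1-\Gamma,\label{total}\\
\big|X_\alpha(i)+Y_\beta(k-i-\alpha\beta)+c_{\alpha,\beta}+w_*-1\big|\le\Gamma_{(\alpha,\beta,i)} .\label{approx}
\end{gather}

For $0\le i<k$, add the expressions inside \eqref{approx} for $(\alpha,\beta)=(0,1),(1,0)$, and subtract those for $(0,0),(1,1)$. The terms $X_0$, $X_1$ and $Y_0$ cancel. With
\[
\Delta_i=Y_1(k-i)-Y_1(k-i-1)\ge0,\qquad\xi=c_{0,0}+c_{1,1}-c_{0,1}-c_{1,0},
\]
we obtain
\begin{equation}\label{equal}
\sum_{i=0}^{k-1}|\Delta_i-\xi|\le\Gamma .
\end{equation}

Now consider the $k+1$ probes $(0,1,i)$, for which $\hat a_{(0,1,i),3}=Y_1(k-i)$. For at least $k/2$ indices $i$, some later probe of this family has the same vector in $\ba$. If $i'$ is the next such index, then
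\[
\Delta_i\le Y_1(k-i)-Y_1(k-i')\le\Gamma_{(0,1,i)}+\Gamma_{(0,1,i')} .
\]
These $\Delta_i$ sum to at most $2\Gamma$. By \eqref{equal}, $k\xi\le6\Gamma$, and then $Y_1(k)-Y_1(0)=\sum_i\Delta_i\le7\Gamma$.

Compare $i=0$ with $i=k$ in \eqref{approx}, for $(\alpha,\beta)=(0,1),(0,0),(1,0)$ in turn. This gives
\[
X_0(k)-X_0(0)\le8\Gamma,\qquad Y_0(k)-Y_0(0)\le9\Gamma,\qquad X_1(k)-X_1(0)\le10\Gamma .
\]
The total weight at $r=2$ and $r=3$ is thus at most $34\Gamma$. By \eqref{approx}, any two of the numbers $c_{\alpha,\beta}$ differ by at most $35\Gamma$. Each of $w',w'',w'''$ is such a difference. Therefore \eqref{total} gives $1-\Gamma\le139\Gamma$, that is, $\Gamma\ge1/140$. By \eqref{exg},
\[
\Ex(\ba)\ge\frac{\eta^3}{2240\,k^2}=\frac{\eta^3}{8960\,L^2}.
\]
This proves Lemma~\ref{lem:class}, and hence Theorem~\ref{thm:lower}.

\end{document}
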